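# On the Selection of the Critical Barrier for the Shiryaev Martingale and Other One-Dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonexplosive diffusion $dY_t=\beta(Y_t)\,dt+dB_t$ with $\beta\in C^1(\mathbb R)$ and $Y_0$ bounded above, killed at a moving lower barrier that makes its lifetime exponential with rate $\lambda$. We prove that the barrier converges in $[-\infty,+\infty]$ to the lowest fixed level whose killing rate is at least $\lambda$. When $\lambda$ is the largest killing rate and this level is finite, we find the exact speed of convergence. For positive recurrent $Y$, the same level, if finite, and its quasi-stationary distribution are selected as $N\to\infty$ by the stationary system of $N$ branching copies of $Y$ with removal of the lowest particle. If, in addition, $\beta$ tends fast enough to a negative constant at $+\infty$, we obtain the finite-population correction, on the scale $1/\log N$, in a window around the critical rate. For the Shiryaev martingale all constants are explicit.

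## 1. Introduction and problem formulation

The Shiryaev martingale is the solution of $dX_t=dt+X_t\,dB_t$, where $B$ is standard Brownian motion. It originates in quickest change-point detection [20]. Polunchenko, Martínez and San Martín [18] found its quasi-stationary distributions on $[A,+\infty)$ with killing at $A$. They showed that the killing rate increases with $A$ until it reaches $1/8$ at $A^*\approx1.265857$, and is constant afterwards. They also showed that each level carries a quasi-stationary distribution for every positive rate up to its killing rate.

Suppose that the rate $\lambda\le1/8$ is prescribed and the level is left free. Then a whole half-line of levels is in equilibrium with $\lambda$. For $\lambda=1/8$, each of these equilibria is even the conditional limit law for its own level. We ask which level the dynamics selects, and how precisely.

We treat the question for any nonexplosive diffusion
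$$dY_t=\beta(Y_t)\,dt+dB_t,\qquad \beta\in C^1(\mathbb R).\tag{1.1}$$
The process $Y=\log X$ has $\beta(y)=e^{-y}-1/2$. Let $T_a$ be the hitting time of $a$, and put
$$\lambda_a=\sup\{\lambda\ge0:\ \mathbb P_y(T_a>t)=O(e^{-\lambda t})\},\qquad y>a.$$
This killing rate does not depend on $y$ and is nondecreasing in $a$. For $\lambda>0$ let
$$a(\lambda)=\inf\{a:\lambda_a\ge\lambda\}\in[-\infty,+\infty],\qquad \bar\lambda=\sup_a\lambda_a.$$

There are two classical ways to prescribe the rate. The first is *Shiryaev's inverse first-passage problem*: find a barrier $b$ such that
$$\tau=\inf\{t>0:Y_t<b(t)\}\tag{1.2}$$
is exponential with rate $\lambda$. The second is *branching with selection*: $N$ particles move as independent copies of $Y$, each splits in two at rate $\lambda$, and at every split the lowest particle is removed. We prove the following.

* If $Y_0$ is bounded above, then $b(t)\to a(\lambda)$ for every diffusion (1.1) and every $\lambda>0$ (Theorem 3.1).
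* If, moreover, $\lambda=\bar\lambda$ and $a(\bar\lambda)$ is finite, then $a(\bar\lambda)-b(t)\sim n(t)/(2\bar\lambda)$, where $n$ is the excursion-length tail of an associated diffusion (Theorem 3.3).
* If $Y$ is positive recurrent and $a(\lambda)<\infty$, the stationary particle system selects the level $a(\lambda)$ and its minimal quasi-stationary distribution (Theorem 4.3).
* If $Y$ is positive recurrent and satisfies the short-range condition (5.1), the lowest particle obeys a cotangent law near $\lambda=\bar\lambda$ (Theorem 5.3).

For the Shiryaev martingale with a fixed positive headstart and $\lambda=1/8$, the selected level is therefore $A^*$. The barrier lies about $2.991/\sqrt t$ below it, and the lowest of $N$ stationary particles lies about $1.874/\log N$ below it.

Existence and uniqueness of the barrier were studied for Brownian motion by Anulova [1] and by Ekström and Janson [12], and for diffusions in [8, 14]. Our statements apply to any barrier that produces the prescribed law. For constant drift, the barrier solves the free boundary problem that describes the particle system as $N\to\infty$ [4, 10]; for its long-time behavior see [5]. In that translation-invariant case, Berestycki and Tough [6] proved that the particles select the minimal travelling wave. A stationary limit is also known for "Brownian bees" [3], where the equilibrium is unique.

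The $1/\log^2N$ correction to the speed of a front was predicted by Brunet and Derrida [7] and is treated rigorously in [2, 15, 16]. Mercer [16] also identified that speed as the recurrence threshold for Brownian bees with constant drift. Derrida [11] computed crossover functions, including the effect of a cutoff, for a solvable deterministic front at the transition between pulled and pushed behavior. We know of no earlier long-time theory of the barrier for a general drift, and of no earlier counterpart of Theorems 3.3 and 5.3.

## 2. Preliminaries

Put $\mathfrak m(x)=\exp(2\int_0^x\beta)$ and
$$\mathscr Lf=\tfrac12f''+\beta f',\qquad \hat{\mathscr L}f=\tfrac12f''-\beta f'=\tfrac12\mathfrak m\,(f'/\mathfrak m)'.$$
The dual diffusion $\hat Y$ has generator $\hat{\mathscr L}$ and laws $\hat{\mathbb P}_x$. If it explodes, we leave it at $+\infty$ or $-\infty$. The symbol $T_a$ refers to whichever process is under consideration, and $C$ denotes constants that may change from line to line.

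For $a\in\mathbb R$ and $\lambda>0$, solve $\hat{\mathscr L}V=-\lambda V$ with $V(a)=1$ and $V'(a)=0$. Let $\ell(a,\lambda)\in(a,+\infty]$ be the first zero of this solution to the right of $a$. Define $V_{a,\lambda}$ to be the solution between $a$ and $\ell(a,\lambda)$, to be $1$ on the left, and to be $0$ on the right. Between these two points, $\varphi=-V'/\mathfrak m$ satisfies
$$\varphi(a)=0,\qquad \varphi'=2\lambda V/\mathfrak m,\qquad \mathscr L\varphi=-\lambda\varphi.\tag{2.1}$$
Thus $\varphi$ is strictly increasing there and $V$ is strictly decreasing.

**Lemma 2.1.** *Let $\lambda>0$.*

*(i) We have $\ell(a,\lambda)=\infty$ if and only if $a\ge a(\lambda)$. In that case*
$$\hat{\mathbb E}_x[e^{\lambda T_a};T_a<\infty]\le V_{a,\lambda}(x),\qquad x\ge a.\tag{2.2}$$

*(ii) Suppose that $a(\lambda)$ is finite, and write $V_\lambda=V_{a(\lambda),\lambda}$. Then*
$$\int^\infty\mathfrak m<\infty,\qquad \int^\infty \mathfrak m/V_\lambda^2=\infty,\qquad V_\lambda(+\infty)=0,\qquad \lambda_{a(\lambda)}=\lambda.$$

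*(iii) If $Y$ is recurrent, then $a(\lambda)>-\infty$.*

*Proof.* (i) The function $r=-V'/V$ vanishes at $a$, is positive afterwards, and solves
$$r'=r^2+2\beta r+2\lambda.\tag{2.3}$$
We have $\ell(a,\lambda)=\infty$ exactly when $r$ does not blow up. Solutions of (2.3) do not cross, and zeros of $V$ are simple. Hence $S=\{a:\ell(a,\lambda)=\infty\}$ is closed and contains every point to the right of any of its points.

Let $a\in S$ and $a<a'<y$. The supermartingale $e^{\lambda t}\varphi(Y_t)\mathbf 1_{\{t<T_a\}}$ gives $\mathbb P_y(T_{a'}>t)\le e^{-\lambda t}\varphi(y)/\varphi(a')$. So $\lambda_{a'}\ge\lambda$.

Conversely, let $\lambda_a\ge\lambda>\lambda'>0$. Then $u(y)=\mathbb E_ye^{\lambda'T_a}$ is a nondecreasing solution of $\mathscr Lu=-\lambda'u$ on $[a,\infty)$. Since $\mathfrak mu'$ is strictly decreasing, $u'>0$. The function $2\lambda'u/u'$ is a positive solution of (2.3) on $[a,\infty)$, with $\lambda'$ in place of $\lambda$. Hence $\ell(a,\lambda')=\infty$, and letting $\lambda'\uparrow\lambda$ gives $a\in S$. This identifies $S$. Inequality (2.2) follows from Itô's formula and Fatou's lemma.

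(ii) Let $a=a(\lambda)$. No supersolution of (2.3) on $[a+1,\infty)$ can exceed $r$ at $a+1$. Otherwise continuous dependence and comparison would put $a-\varepsilon$ in $S$ for small $\varepsilon>0$.

If $\int^\infty\mathfrak m/V_\lambda^2$ were finite, minus the logarithmic derivative of the positive solution $V_\lambda(x)\int_x^\infty\mathfrak m/V_\lambda^2$ would be such a supersolution. If $\lambda_a>\lambda'>\lambda$, then $-V_{a,\lambda'}'/V_{a,\lambda'}$ would be one. So the integral diverges and $\lambda_a\le\lambda$.

Since $\varphi$ increases and $\int_a^\infty\varphi\,\mathfrak m\le1$, we have $\int^\infty\mathfrak m<\infty$. This forces $V_\lambda(+\infty)=0$. Finally, symmetry of the killed semigroup gives
$$\int_a^\infty\mathbb P_y(T_a>t)\,\varphi(y)\mathfrak m(y)\,dy=\int_a^\infty\mathbb E_y[\varphi(Y_t);T_a>t]\,\mathfrak m(y)\,dy\le e^{-\lambda t}.$$
As $\mathbb P_y(T_a>t)$ is nondecreasing in $y$, we obtain $\lambda_a\ge\lambda$.

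(iii) For negative $a\in S$, the supermartingale in (i) gives $\mathbb P_0(Y_t\ge0,T_a>t)\le e^{-\lambda t}$. If $S=\mathbb R$, then $\mathbb P_0(Y_t\ge0)\le e^{-\lambda t}$, and $Y$ is transient. ∎

Thus $-V_\lambda'=\varphi\,\mathfrak m$ is the density of the minimal quasi-stationary distribution at the level $a(\lambda)$; see [9].

Now let $b:(0,\infty)\to[-\infty,\infty)$ be Borel, and define $\tau$ by (1.2). We always assume that $G(t)=\mathbb P(\tau>t)$ is continuous and strictly positive, with $G(0)=1$. Put
$$W(t,x)=\mathbb P(Y_t>x,\ \tau>t),\qquad U(t,x)=W(t,x)/G(t).$$
Lowering $b$ at isolated times does not affect $\tau$, so we normalize it by
$$b(t)=\sup\{x:U(t,x)=1\}.$$
This can only raise the barrier, and it leaves $\tau$ almost surely unchanged. Indeed, by continuity of paths, the infimum in (1.2) for the new barrier can be restricted to a deterministic countable set of times. At each of those times a surviving path is almost surely not below the new barrier.

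The next representation is due to Ekström and Janson [12] for Brownian motion.

**Lemma 2.2.** *For $0\le t_0<t$,*
$$W(t,x)=\min_{\sigma\le t-t_0}\hat{\mathbb E}_x\Big[G(t-\sigma)\mathbf 1_{\{\sigma<t-t_0\}}+W(t_0,\hat Y_\sigma)\mathbf 1_{\{\sigma=t-t_0\}}\Big],\tag{2.4}$$
*where $\sigma$ runs over stopping times, $W(t_0,-\infty)=G(t_0)$ and $W(t_0,+\infty)=0$.*

*Proof.* By the Markov property we may take $t_0=0$. Solve (1.1) pathwise backwards from the value $x$ at time $t$, with the same $B$, and call the solution $\xi$. Then $\hat Y_u=\xi_{t-u}$ is the dual diffusion, driven by $B_{t-u}-B_t$. By uniqueness, $Y_s>\xi_s$ holds either for all $s\in[0,t]$ or for none.

Let $\mathcal A_s=\{Y_r\ge b(r)\text{ for }0<r\le s\}$, so that $\mathbb P(\mathcal A_s)=G(s)$. The event $\mathcal A_t\cap\{Y_t>x\}$ implies $\mathcal A_{t-\sigma}$ on $\{\sigma<t\}$, and implies $Y_0>\xi_0$ on $\{\sigma=t\}$. Given the reversed motion up to time $\sigma$, the path $(B_s)_{s\le t-\sigma}$ is a Brownian motion independent of $Y_0$. This proves "$\le$" for every $\sigma$.

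Now take $\sigma=t\wedge\inf\{u\in[0,t):\hat Y_u<b(t-u)\}$. If $\sigma<t$ and $\mathcal A_{t-\sigma}$ occurs, then $\xi_s<b(s)\le Y_s$ for some $s\le t-\sigma$, so $Y>\xi$ throughout. The same conclusion holds if $\sigma=t$ and $Y_0>\xi_0$. Since $\xi\ge b$ on $(t-\sigma,t]$, both implications above are reversed. ∎

The same construction gives the Siegmund duality
$$\mathbb P_y(Y_t>x)=\hat{\mathbb P}_x(\hat Y_t<y).\tag{2.5}$$

Optional stopping in (2.4) yields two comparison rules. Let $w$ be bounded and continuous on $[t_0,\infty)\times[-\infty,\infty]$.

* **Lower comparison.** Suppose that $w(t_0,\cdot)\le W(t_0,\cdot)$, that $w(t,\cdot)\le G(t)$, and that $w(t-u,\hat Y_u)$ is a submartingale for each $t$. Then $w\le W$.
* **Upper comparison.** Suppose that $w(t_0,\cdot)\ge W(t_0,\cdot)$, that $w(t,\gamma(t))=G(t)$ along a continuous curve $\gamma$, and that $w(t-u,\hat Y_u)$ is a supermartingale until $\hat Y_u=\gamma(t-u)$. Then $w\ge W$ to the right of $\gamma$.

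By the Itô–Tanaka formula, the submartingale property holds for the functions used below if $\partial_tw\le\hat{\mathscr L}w$ and all kinks in $x$ are convex. The opposite signs give the supermartingale property.

## 3. The limiting barrier formulae

Throughout this section $Y_0\le M$ almost surely, for some constant $M$.

Suppose first that $e^{\lambda t}G(t)$ is nonincreasing for $t\ge t_0>0$, and let $a<a(\lambda)$. By Lemma 2.1(i), $\ell=\ell(a,\lambda')$ is finite for all $\lambda'<\lambda$ close enough to $\lambda$. By (2.4),
$$W(t_0,\ell)\ge G(t_0)\,\hat{\mathbb E}_\ell W(0,\hat Y_{t_0})>0.$$
Put $g(t)=\min\{G(t),\,W(t_0,\ell)e^{-\lambda'(t-t_0)}\}$. The function $e^{\lambda't}g(t)$ is nonincreasing, and $e^{\lambda'u}V_{a,\lambda'}(\hat Y_u)$ is a nonnegative submartingale. Lower comparison therefore gives $W\ge gV_{a,\lambda'}$. Since $g=G$ eventually,
$$U(t,\cdot)\ge V_{a,\lambda'}\quad\text{and}\quad b(t)\ge a\qquad\text{for all large }t.\tag{3.1}$$

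Suppose next that $e^{\lambda t}G(t)$ is nondecreasing for $t\ge t_0$, and let $a\ge a(\lambda)$ be real. The ratio $G(t-u)/G(t)$ is at most $e^{\lambda u}$ for $u\le t-t_0$, and at most $Ce^{\lambda u}$ for all $u\le t$. Use $\sigma=T_a\wedge t$ in (2.4), with initial time $0$. From $[a,M]$, the dual process hits $a$ within one unit of time with probability bounded away from zero. Hence, for $x>a$,
$$U(t,x)\le\hat{\mathbb E}_x[e^{\lambda T_a};T_a<\infty]+C\,\hat{\mathbb E}_x[e^{\lambda T_a};t-t_0\le T_a<\infty].$$
By (2.2),
$$\limsup_{t\to\infty}U(t,x)\le V_{a,\lambda}(x)<1,\tag{3.2}$$
so $\limsup b(t)\le a$.

Letting $a\to a(\lambda)$ and $\lambda'\uparrow\lambda$ in (3.1) and (3.2), we arrive at the first theorem.

**Theorem 3.1.** *Let $Y$ be a nonexplosive diffusion (1.1) with $Y_0$ bounded above, and let $\lambda>0$. If $G(t)=e^{-\lambda t}$, then*
$$\lim_{t\to\infty}b(t)=a(\lambda)\quad\text{in }[-\infty,+\infty].$$
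*If, in addition, $a(\lambda)$ is finite, then $\mathbb P(Y_t>x\mid\tau>t)\to V_\lambda(x)$ uniformly in $x$.*

*More generally, if the hazard rate of $G$ eventually lies in $[\lambda_1,\lambda_2]\subset(0,\infty)$, then all limit points of $b(t)$ lie in $[a(\lambda_1),a(\lambda_2)]$.*

We turn to the critical rate. For the rest of this section assume that $G(t)=e^{-\lambda t}$ with $\lambda=\bar\lambda\in(0,\infty)$, and that $a^*=a(\bar\lambda)$ is finite. Write $V=V_{\bar\lambda}$. Let $\tilde Y$ be the diffusion on $[a^*,\infty)$ with generator
$$\tilde{\mathscr L}f=V^{-1}(\hat{\mathscr L}+\lambda)(Vf)=\tfrac12\mathfrak s\,(f'/\mathfrak s)',\qquad \mathfrak s(x)=\frac{\mathfrak m(x)}{\mathfrak m(a^*)V(x)^2}.$$
By Lemma 2.1(ii), $\int^\infty\mathfrak s=\infty$, so $\tilde Y$ hits $a^*$ almost surely. Define
$$p(t,x)=\tilde{\mathbb P}_x(T_{a^*}>t),\qquad n(t)=\partial_xp(t,a^*).\tag{3.3}$$
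Thus $n$ is the tail of the Itô measure of excursion lengths from $a^*$.

We use the spectral representation for a recurrent diffusion with a regular endpoint; see [19]. There is a measure $\Delta$ on $(0,\infty)$ such that, for $t>0$,
$$p(t,x)=\int e^{-zt}\psi_z(x)\,\Delta(dz),\qquad n(t)=\int e^{-zt}\,\Delta(dz)<\infty.$$
Here $\tilde{\mathscr L}\psi_z=-z\psi_z$, with $\psi_z(a^*)=0$ and $\psi_z'(a^*)=1$. Asymptotics of hitting-time tails close to those in the next lemma also appear in [19].

**Lemma 3.2.** *As $t\to\infty$, we have $n(t)\to0$, $n'(t)/n(t)\to0$, and $\partial_xp(t,x)/n(t)\to\mathfrak s(x)$ locally uniformly on $[a^*,\infty)$. Also, $p(t,+\infty)=1$ for every $t$.*

*Proof.* Suppose that $\tilde{\mathbb E}_xe^{zT_{a^*}}<\infty$ for some $z>0$ and $x>a^*$. Then $u(x)=V(x)\tilde{\mathbb E}_xe^{zT_{a^*}}$ is a positive solution of $\hat{\mathscr L}u=-(\lambda+z)u$ on $[a^*,\infty)$.

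If $u'>0$ everywhere, integrating $(u'/\mathfrak m)'=-2(\lambda+z)u/\mathfrak m$ gives $\int^\infty1/\mathfrak m<\infty$. This is incompatible with $\int^\infty\mathfrak m<\infty$. So $u'(a)\le0$ for some $a$, and comparison in (2.3) gives $\ell(a,\lambda+z)=\infty$. This contradicts $\lambda=\bar\lambda$.

Thus $T_{a^*}$ has no exponential moment under $\tilde{\mathbb P}_x$. Since $p(kt,x)\le p(t,+\infty)^k$ for integers $k\ge1$, the last assertion follows. It also follows that $0$ belongs to the support of $\Delta$. Hence, for every $\varepsilon>0$,
$$\int_{[\varepsilon,\infty)}e^{-z(t-1)}\,\Delta(dz)=o(n(t)).$$
Locally uniformly in $x$, we have $|\psi_z'|\le Ce^{C\sqrt z}$, and $\psi_z'\to\mathfrak s$ as $z\to0$. The remaining assertions now follow from the spectral representation. ∎

We next construct comparison functions that are accurate on the scale $n(t)$. Fix $\eta$ with $0<|\eta|<1/4$. Choose

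* a smooth $\chi:[a^*,\infty)\to[0,1]$, equal to $1$ near $a^*$ and to $0$ beyond $a^*+1$;
* a $C^1$ function $\omega(t)\in[0,1]$ with $|\omega'|\le2$;
* a function $\Phi$ with $\Phi(0)=0$ and $\Phi'(y)=1+2\eta-\eta\min(Ky,1)$, where $K$ is large.

Put $\kappa=(1-\eta)\lambda$ and $\epsilon(t)=(1+3\eta)\,\omega(t)\,n(t)/(2\kappa)$. Define the continuous function
$$v(t,x)=\begin{cases}1-\kappa\,(x-a^*+\epsilon(t))_+^2,&x\le a^*,\\[1mm] V(x)\big[1-\Phi(p(t,x))-\kappa\,\epsilon(t)^2\chi(x)\big],&x\ge a^*.\end{cases}$$
Let $R=(\hat{\mathscr L}+\lambda-\partial_t)v$. Since $|\epsilon|+|\epsilon'|=O(n)$, we have
$$R=\eta\lambda+O(n)\quad\text{on }(a^*-\epsilon,a^*),$$
$$R/V=\tfrac12\eta K\,(\partial_xp)^2\,\mathbf 1_{\{p<1/K\}}+O(n^2)\,\mathbf 1_{\{x\le a^*+1\}}\quad\text{on }(a^*,\infty).$$
The implied constants do not depend on $K$ or $\omega$. By Lemma 3.2, on $[a^*,a^*+1]$ we have $p\to0$ and eventually $\partial_xp\ge n/C$. We can therefore fix $K$, and then $s_0$, so that for $t\ge s_0$ we have $\eta R\ge0$ on both intervals. To the left of $a^*-\epsilon$ we have $R=\lambda$. The only kink of $v$ is at $a^*$, where $\partial_xv$ jumps by
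$$\big[(1+3\eta)\omega(t)-(1+2\eta)\big]\,n(t).\tag{3.4}$$

*The case $\eta>0$.* Take $\omega\equiv1$. Then (3.4) is positive, $R\ge0$ and $v\le1$. Since $\Phi(1)>1$ and $p(s_0,+\infty)=1$, we have $v(s_0,x)\le0$ for large $x$. Also $v(s_0,x)<V(x)$ for $x\ge a^*-\epsilon(s_0)/2$. Theorem 3.1 therefore provides $t_0$ with $U(t_0,\cdot)\ge v(s_0,\cdot)$.

Lower comparison with $e^{-\lambda t}v(t-t_0+s_0,x)$ gives $b(t)\ge a^*-\epsilon(t-t_0+s_0)$. Since $n'/n\to0$,
$$\limsup_{t\to\infty}\frac{a^*-b(t)}{n(t)}\le\frac{1+3\eta}{2\lambda(1-\eta)}.\tag{3.5}$$

*The case $\eta<0$.* Now (3.4) is negative, and $R\le0$ to the right of $a^*-\epsilon$. To start the comparison, take $\sigma=T_{a^*}\wedge t$ in (2.4) and change measure. For $x>a^*$ this gives
$$\frac{U(t,x)}{V(x)}\le1-p(t,x)+\frac{p(t,x)}{V(M)}\,\tilde{\mathbb P}_x(\tilde Y_t\le M\mid T_{a^*}>t).$$
The conditional probability is nonincreasing in $x$, because the killed transition density is totally positive [13]. It is also at most $C[1-p(t+1,x)/p(t,x)]$. By Lemma 3.2 this bound tends to $0$ uniformly on $(a^*,a^*+1]$. So the conditional probability tends to $0$ uniformly in $x>a^*$.

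Since $\Phi(y)\le(1+\eta)y$, there is $t_0\ge s_0$ such that
$$U(t_0,x)\le V(x)\big[1-\Phi(p(t_0,x))\big],\qquad x\ge a^*.$$
Choose $\omega$ with $\omega(t_0)=0$ and $\omega=1$ on $[t_0+1,\infty)$. Upper comparison with $e^{-\lambda t}v$ and $\gamma=a^*-\epsilon$ gives $U\le v<1$ to the right of $\gamma$. Therefore
$$\liminf_{t\to\infty}\frac{a^*-b(t)}{n(t)}\ge\frac{1+3\eta}{2\lambda(1-\eta)}.\tag{3.6}$$

Letting $\eta\to0$ in (3.5) and (3.6) proves the following. No regular variation of $n$ is required.

**Theorem 3.3.** *Let $Y$ be a nonexplosive diffusion (1.1) with $Y_0$ bounded above. Suppose that $0<\bar\lambda<\infty$, that $a^*=a(\bar\lambda)$ is finite, and that $G(t)=e^{-\bar\lambda t}$. Then, with $n$ given by (3.3),*
$$a^*-b(t)\sim\frac{n(t)}{2\bar\lambda}\qquad\text{as }t\to\infty.$$

## 4. The selection principle

From now on $Y$ is positive recurrent, with invariant law $\pi$. We label the particles $Y^1,\dots,Y^N$. At rate $\lambda N$ the lowest one jumps to the position of a uniformly chosen particle, possibly itself. Write
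$$U_N(t,x)=\frac1N\#\{i:Y^i_t>x\},\qquad Y_{\min}=\min_iY^i.$$
One configuration *dominates* another if it has at least as many points above each level.

The system is contained in a branching diffusion without selection. Since all jumps are upward, it also dominates $N$ independent copies of $Y$. In particular, $Y_{\min}$ is tight from below as $t\to\infty$, and a stationary configuration dominates an independent sample of size $N$ from $\pi$.

With probability $e^{-\lambda Nt}$ no jump occurs before time $t$. So every skeleton chain is Lebesgue-irreducible and aperiodic, and compact sets are small. We use three standard consequences [17, Chapters 10, 13 and 18]:

* There is at most one invariant law $\Pi_N$.
* It exists if, from some initial state, the probability that a skeleton chain lies in some fixed compact set does not tend to zero.
* It is then the limit law from $\Pi_N$-almost every initial state.

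Under $\Pi_N$ we omit $t$ and put $u_N(x)=\mathbb E\,U_N(x)$. For $f\in C_c^\infty(\mathbb R)$, apply the generator to $\int fU_N\,dx=N^{-1}\sum_i\int_{-\infty}^{Y^i}f$. Stationarity gives
$$\lambda\int f(x)\,\Pi_N(Y_{\min}\le x)\,dx=\int\big[(\tfrac12f'+\beta f)'+\lambda f\big](1-u_N)\,dx.\tag{4.1}$$
Thus the mean profile determines the law of the lowest particle. We now bound that profile from both sides.

**Lemma 4.1.** *Fix the initial configuration, and let $a<\ell\le\infty$. Let $\mathcal E_t$ be the event that all particles stay below $\ell$ during $[0,t]$, and put $u(t,x)=\mathbb E[U_N(t,x);\mathcal E_t]$. If $\sigma$ is the exit time of $\hat Y$ from $(a,\ell+\frac12)$, then for $a\le x<\ell$,*
$$u(t,x)\le\hat{\mathbb E}_x[e^{\lambda\sigma};\sigma=T_a\le t]+\hat{\mathbb E}_x[e^{\lambda t}U_N(0,\hat Y_t);\sigma>t].\tag{4.2}$$

*Proof.* Comparison with the system without selection, together with (2.5), gives
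$$u(s+h,x)\le e^{\lambda h}\,\hat{\mathbb E}_xu(s,\hat Y_h).$$
So $e^{\lambda s}u(t-s,\hat Y_s)$ is a submartingale along multiples of $t/k$. Stop it at $\sigma\wedge t$ rounded up to such a multiple, and let $k\to\infty$. The claim follows because $u\le1$ everywhere and $u(\cdot,x)=0$ for $x\ge\ell$. ∎

The lower bound uses a monotone coupling of the kind employed in [2, 15].

**Lemma 4.2.** *Let $0<\lambda'<\lambda$, let $V=V_{a,\lambda'}$, and suppose that $\ell=\ell(a,\lambda')<\infty$. Let $\varphi$ be as in (2.1) for this $V$. For $\delta,\varepsilon\in(0,1/2)$ and $a\le x\le\ell$, put*
$$t=\frac{\log((1-\varepsilon)/\delta)}{\lambda-\lambda'},\qquad \Gamma(x)=V(x)+\frac{2\lambda t}{\delta}\,\varphi(\ell)\int_x^\ell\mathfrak m.$$
*Suppose that, with probability at least $1-p_0$, the initial configuration dominates an independent Poisson process of intensity $-\delta NV'$. Then there are random variables $Z(x)$ with*
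$$\mathbb EZ(x)=(1-\varepsilon)V(x),\qquad \operatorname{Var}Z(x)\le\Gamma(x)/N,$$
*such that $U_N(t,\cdot)\ge Z$ on $[a,\ell]$ outside an event of probability at most*
$$p_0+\frac{C(1+\lambda t)\,\Gamma(a)}{N\varepsilon^3},\tag{4.3}$$
*where $C$ is an absolute constant.*

*Proof.* From the Poisson process start an auxiliary branching diffusion, with branching rate $\lambda$, killing at $a$ and reflection at $\ell$. Let $P_s$ be its one-particle semigroup, which is symmetric on $L^2((a,\ell),\mathfrak m)$. By (2.1), $\varphi(a)=\varphi'(\ell)=0$. Hence $\varphi$ is the positive eigenfunction, $P_s$ has norm $e^{-\lambda's}$, and $-V'=\varphi\,\mathfrak m$ is a quasi-stationary density.

Let $NZ_s(x)$ count the auxiliary particles above $x$ at time $s$. Put $g=\lambda-\lambda'$ and $f=\mathbf 1_{(x,\ell]}$. Then $\mathbb EZ_s(x)=\delta e^{gs}V(x)$. The second-moment formula for branching processes gives
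$$N\operatorname{Var}Z_s(x)=\delta e^{gs}V(x)+2\lambda\delta\int_0^se^{gr}\int_a^\ell\big(e^{\lambda(s-r)}P_{s-r}f\big)^2\varphi\,\mathfrak m\,dy\,dr.$$
The inner integral is at most $e^{2g(s-r)}\varphi(\ell)\int_x^\ell\mathfrak m$. For $s\le t$ we have $\delta e^{gs}\le1-\varepsilon$, so the right side is at most $\Gamma(x)$. Set $Z=Z_t$.

To couple the two systems, pair their particles by rank from the top. Give paired particles the same Brownian motion and the same branching clock, and pair again after every branching or killing. Motion and branching preserve domination. Removal of the lowest particle also preserves it, provided the auxiliary population is at most $N$.

It remains to bound the probability that this population exceeds $N$ before time $t$. Consider the multiples of $\varepsilon/(8\lambda)$ in $[0,t]$. At each of them the population exceeds $(1-\varepsilon/2)N$ with probability at most $4\Gamma(a)/(N\varepsilon^2)$. Otherwise, until the next multiple, it is bounded by a Yule process whose final size has mean at most $(1-\varepsilon/4)N$ and variance at most $N$. Since $\Gamma(a)\ge1$, Chebyshev's inequality and a union bound give (4.3). ∎

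Suppose that $a(\lambda)<\infty$. By Lemma 2.1(iii) it is then finite. Apply (4.2) with $a=a(\lambda)$ and $\ell=\infty$, and argue as for (3.2). From every initial configuration,
$$\limsup_{t\to\infty}\mathbb E\,U_N(t,x)\le V_\lambda(x).$$
The probability that some particle exceeds $x$ is thus asymptotically at most $NV_\lambda(x)$. Together with tightness from below, this shows that $\Pi_N$ exists. Fatou's lemma gives
$$u_N\le V_\lambda.\tag{4.4}$$

For the opposite bound, let $a<a(\lambda)$, and take $\lambda'<\lambda$ with $\ell=\ell(a,\lambda')<\infty$. Apply Lemma 4.2 to the stationary system, with fixed $\varepsilon$ and fixed $\delta<\pi((\ell,\infty))/2$. The law of large numbers gives $p_0\to0$. Hence, for each $x$,
$$\Pi_N\big(U_N(x)\ge(1-2\varepsilon)V_{a,\lambda'}(x)\big)\to1.\tag{4.5}$$

Let $\varepsilon\to0$, $\lambda'\uparrow\lambda$ and $a\uparrow a(\lambda)$. Then (4.4) and (4.5) give $\mathbb E|U_N(x)-V_\lambda(x)|\to0$. Since $(\hat{\mathscr L}+\lambda)(1-V_\lambda)=\lambda\mathbf 1_{\{x>a(\lambda)\}}$, identity (4.1) shows that $Y_{\min}\to a(\lambda)$ in probability.

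If $a(\lambda)=+\infty$ and the invariant laws exist, then (4.5) holds for every $a$. So $u_N\to1$, and (4.1) gives $Y_{\min}\to+\infty$. We have proved the following.

**Theorem 4.3.** *Let the diffusion (1.1) be positive recurrent, and let $\lambda>0$.*

*If $a(\lambda)<\infty$, the particle system has a unique invariant law $\Pi_N$ for every $N$. Under $\Pi_N$, as $N\to\infty$,*
$$\sup_x|U_N(x)-V_\lambda(x)|\to0\quad\text{and}\quad Y_{\min}\to a(\lambda)\qquad\text{in probability}.$$

*If $a(\lambda)=+\infty$, then $Y_{\min}\to+\infty$ in probability along any sequence $N\to\infty$ for which $\Pi_N$ exists.*

## 5. The critical window formulae

In this section $Y$ is positive recurrent and satisfies the short-range condition
$$\lim_{y\to+\infty}\beta(y)=-c<0,\qquad \int_0^\infty y\,|\beta(y)+c|\,dy<\infty.\tag{5.1}$$
We write $f\asymp g$ if $f/g$ is bounded between two positive constants.

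**Lemma 5.1.** *We have $\bar\lambda=c^2/2$, and $a^*=a(\bar\lambda)$ is finite. Moreover, $V_{\bar\lambda}(x)\asymp e^{-cx}$ on $[a^*,\infty)$, the limit $\mathfrak s_\infty=\mathfrak s(+\infty)$ exists in $(0,\infty)$, and*
$$n(t)\sim\mathfrak s_\infty^{-1}\sqrt{2/(\pi t)}.$$

*Proof.* The right side of (2.3) equals $(r+\beta)^2+2\lambda-\beta^2$. For $\lambda>c^2/2$ every solution therefore blows up, and $a(\lambda)=+\infty$.

For $\lambda=c^2/2$, put $r=c+g$. Equation (2.3) is solved by any solution of
$$g(x)=-\int_x^\infty\big[g^2+2(\beta+c)(c+g)\big]\,dy.$$
The function $E(x)=\int_x^\infty|\beta+c|$ is integrable at $+\infty$. For large $x_0$, the right side defines a contraction, in the supremum norm, of the set $\{|g|\le3cE\}$ on $[x_0,\infty)$. This gives a positive solution $r$ on a half-line, so $a(\lambda)<\infty$. By Lemma 2.1(iii), $a(\lambda)$ is finite.

The function $u=\exp(-\int r)$ satisfies $u\asymp e^{-cx}$, and $\mathfrak m/u^2$ has a finite positive limit. For a constant $k$ we have $(u/V_\lambda)'=k\,\mathfrak m/V_\lambda^2$ and $(V_\lambda/u)'=-k\,\mathfrak m/u^2$. Both ratios are positive, and both $\int^\infty\mathfrak m/V_\lambda^2$ and $\int^\infty\mathfrak m/u^2$ diverge. So $k=0$, and $V_\lambda$ is a multiple of $u$.

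Finally, let $f_z(x)=\tilde{\mathbb E}_xe^{-zT_{a^*}}$. Then
$$z\int_0^\infty e^{-zt}n(t)\,dt=-f_z'(a^*)=\min_{f(a^*)=1}\int_{a^*}^\infty\frac{f'^2+2zf^2}{\mathfrak s}\,dx,$$
with the minimum attained at $f_z$. As $z\to0$, this is asymptotic to $\sqrt{2z}/\mathfrak s_\infty$. For the upper bound, test with $f=e^{-\sqrt{2z}(x-a^*)}$. For the lower bound, fix a large $x_1$ and use $f_z(x_1)\to1$ together with $\int_{x_1}^\infty(f'^2+2zf^2)\ge\sqrt{2z}\,f(x_1)^2$. Since $n$ is monotone, Karamata's Tauberian theorem completes the proof. ∎

The single constant that governs the critical behavior is
$$\varkappa=\frac1{c^2\,\mathfrak s_\infty}.\tag{5.2}$$
Expressions such as $\sqrt\vartheta\cot(\rho\sqrt\vartheta)$ are understood by analytic continuation when $\vartheta\le0$.

**Lemma 5.2.** *Fix $\rho>0$ and $\vartheta<\pi^2/\rho^2$, and put $\lambda'=c^2/2+\vartheta/(2L^2)$. As $L\to\infty$, there is a level*
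$$a=a^*-\frac\varkappa L\Big(\sqrt\vartheta\cot(\rho\sqrt\vartheta)+o(1)\Big)\tag{5.3}$$
*with $\ell(a,\lambda')=\rho L$ and $\varphi(\rho L)\le Ce^{c\rho L}$. For every $d\ge0$ there is a solution $F_d$ of $\hat{\mathscr L}F=-\lambda'F$ on $[a+d,\rho L+d]$ such that $F_d(a+d)=1$ and*
$$F_d(x)\asymp e^{-c(x-a-d)}\,\frac{\rho L+d-x}{L},\tag{5.4}$$
*uniformly in $d$ and in large $L$. For $d=0$ this solution is $V_{a,\lambda'}$.*

*Proof.* Continue $V_{\bar\lambda}$ from $[a^*,\infty)$ to a positive solution $\bar V$ of its differential equation on $[a_0,\infty)$, where $a_0<a^*$. Extend $\mathfrak s$ accordingly. A function $\bar Vf$ solves the required equation if
$$(f'/\mathfrak s)'=-\vartheta L^{-2}f/\mathfrak s.$$
With $\zeta=(\rho L+d-x)/L$ and $j=-L\,\mathfrak s_\infty f'/\mathfrak s$, this becomes
$$\frac{df}{d\zeta}=\frac{\mathfrak s}{\mathfrak s_\infty}\,j,\qquad \frac{dj}{d\zeta}=-\vartheta\,\frac{\mathfrak s_\infty}{\mathfrak s}\,f.$$
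Start from $(f,j)=(0,1)$ at $\zeta=0$. On the range $x\in[a_0+d,\rho L+d]$, the two ratios are bounded and tend to $1$ in $L^1(d\zeta)$, uniformly in $d$. By Gronwall's inequality, uniformly on that range,
$$f=\frac{\sin(\zeta\sqrt\vartheta)}{\sqrt\vartheta}+o(1),\qquad j=\cos(\zeta\sqrt\vartheta)+o(1).$$
Together with the equation for $f$ near $\zeta=0$, this gives $f\asymp\zeta$.

For $d=0$ and $x-a^*=O(1/L)$,
$$\frac{(\bar Vf)'}{\bar Vf}=-c^2(x-a^*)-\frac{\sqrt\vartheta\cot(\rho\sqrt\vartheta)}{L\,\mathfrak s_\infty}+o(1/L).$$
This expression vanishes at a point $a$ satisfying (5.3). Normalize $\bar Vf$ at $a+d$ to obtain $F_d$. The stated bounds follow from $\bar V\asymp e^{-cx}$ and $\mathfrak m\asymp e^{-2cx}$. ∎

Now fix $\theta<\pi^2$, and consider the particle system with
$$L=\frac{\log N}{c},\qquad \lambda=\frac{c^2}2+\frac\theta{2L^2}.$$
Fix $\eta\in(0,1/2)$ such that $(\theta+\eta)(1+\eta)^2<\pi^2$. We shall trap $u_N$ between two profiles from Lemma 5.2, cut off at $(1-\eta)L$ and at $(1+\eta)L$. Throughout, $N$ is large.

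*Existence of $\Pi_N$ and the upper profile.* Apply Lemma 5.2 with $\vartheta=\theta+\eta$ and $\rho=1+\eta$. Denote the resulting rate and level by $\lambda^+$ and $a^+$, and put $V^+=V_{a^+,\lambda^+}$. For a configuration, define
$$H=\frac1c\log\Big(\frac1N\sum_ie^{cY^i}\Big),\qquad D=\Big(H-a^+-\frac{\eta L}4\Big)_+.$$
Then $U_N(x)\le e^{-c(x-H)}$ and $H\le\max_iY^i\le H+L$.

Given any initial configuration, set
$$d=(D_0-\eta L/4)_+,\qquad a=a^++d,\qquad \ell=(1+\eta)L+d-1.$$
Then $H_0\le a+\eta L/2$, so all particles start below $\ell$. By (5.4),
$$U_N(0,\cdot)\le K_NF_d\quad\text{on }[a,\ell+\tfrac12],\qquad K_N=CLN^{\eta/2}.$$
The process $e^{\lambda^+s}F_d(\hat Y_s)$ is a martingale until $\hat Y$ leaves this interval. So Lemma 4.1 gives
$$u(t,x)\le\max\big\{1,\,K_Ne^{-\eta t/(2L^2)}\big\}\,F_d(x),\qquad a\le x\le\ell.\tag{5.5}$$
In particular, $u(t_N,\cdot)\le F_d$ on this range for $t_N=\lceil L^4\rceil$.

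Since $\beta$ is bounded on $[a_0,\infty)$, a single diffusion satisfies
$$\sup_{s\le t}Y_s\le\max(Y_0,a_0)+Ct+2\sup_{s\le t}|B_s|.\tag{5.6}$$
From $y$ it therefore reaches $\ell$ within unit time with probability at most $Ce^{-2c(\ell-\max(y,a))}$. A first-moment bound and (5.5) give, for every integer $j\ge0$,
$$\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le CN\Big[e^{-2c(\ell-a)}+\int_a^\ell e^{-2c(\ell-y)}u(j,y)\,dy\Big]\le CNK_Ne^{-c(\ell-a)}.$$
Since $e^{-c(\ell-a)}\le CN^{-1-\eta}$, summation yields
$$\mathbb P(\mathcal E_{t_N}^c)\le CL^5N^{-\eta/2}.\tag{5.7}$$

Next,
$$\mathbb E\big[e^{cH_{t_N}};\mathcal E_{t_N}\big]\le e^{ca}+c\int_a^\ell e^{cx}F_d(x)\,dx\le CLe^{ca}.$$
By Markov's inequality and (5.7), $\mathbb P(H_{t_N}>a+\eta L/4)\le CL^5N^{-\eta/4}$. Also, (5.6) and a first-moment bound give
$$\mathbb P\big(\max_iY^i_{t_N}>\ell+Ct_N+z\big)\le4Ne^{\lambda t_N-z^2/(8t_N)},\qquad z>0,$$
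so that $\mathbb E(H_{t_N}-a)_+^2\le Ct_N^2$.

We have $D_{t_N}\le d+(H_{t_N}-a-\eta L/4)_+$. The Cauchy–Schwarz inequality therefore gives, uniformly in the initial configuration,
$$\mathbb ED_{t_N}\le D_0-\min(D_0,\eta L/4)+CN^{-\eta/9}.$$
Sum this inequality along the skeleton chain with step $t_N$. The long-run average of $\mathbb P(D>\eta L/4)$ is then $O(N^{-\eta/9})$. Together with tightness from below, this proves that $\Pi_N$ exists and that $\Pi_N(d>0)=O(N^{-\eta/9})$.

Finally, start from $\Pi_N$ and apply (5.5) and (5.7) on $\{d=0\}$. We obtain
$$u_N(x)\le V^+(x)+O(N^{-\eta/9}),\qquad x\in\mathbb R.\tag{5.8}$$

*The lower profile.* Say that an event is *likely* if it fails with probability $O(N^{-\gamma})$ for some $\gamma>0$.

Since $\beta$ is bounded on $[-1,\infty)$, comparison with a Brownian motion with constant drift provides a constant $k>2$, depending only on $\beta$, with the following property. For fixed $h>0$ and large $N$,
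$$\mathbb P_y(Y_{hL}>y+2hL)\ge N^{-(k-2)h},\qquad y\ge0.\tag{5.9}$$
Choose an integer $J\ge2$ so large that $h=(1-\eta)/J$ satisfies $(k+1)h<\eta/2$. Put $x_i=ihL$, so that $e^{-cx_i}=N^{-ih}$. We show by induction on $j\le J-1$ that, under $\Pi_N$, it is likely that
$$U_N(x_i)\ge N^{-(i+1)h},\qquad 0\le i\le j.\tag{5.10}$$
For $j=0$ this follows from domination of a sample from $\pi$.

Assume (5.10) for some $j\le J-2$. Run the stationary system for time $hL$, and compare it with independent diffusions. By (5.9) and Chebyshev's inequality for a binomial variable, it is likely under $\Pi_N$ that $U_N(x_{j+2})\ge N^{-(j+k)h}$. It is consequently likely that
$$U_N(x_{i+1})\ge N^{-(i+k)h},\qquad 0\le i\le j+1.\tag{5.11}$$

Apply Lemma 5.2 with $\vartheta=\theta-\eta$ and $\rho=(j+2)h\le1-\eta$. Let $V=V_{a,\lambda'}$ be the resulting profile, which vanishes at $x_{j+2}$. In Lemma 4.2 take $\delta=N^{-(k+1)h}$ and $\varepsilon=L^{-3}$.

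The Poisson process has on average $\delta N$ points in total, and on average at most $CN^{1-(i+k+1)h}$ points above $x_i$. By Markov's inequality and (5.11), it is likely to be dominated by the stationary configuration. The time $t$ in Lemma 4.2 is $O(L^3)$, and
$$\Gamma(x)\le Ce^{-cx}+CL^3N^{(k+1)h+\rho}e^{-2cx}\le CL^3N^{1-\eta/2}e^{-2cx},\qquad a\le x\le x_{j+2}.$$
By (4.3), the inequality $U_N(t,\cdot)\ge Z$ is therefore likely.

By (5.4), $V(x_{j+1})\asymp N^{-(j+1)h}$. So the variance of $Z(x_{j+1})$ divided by its squared mean is $O(L^3N^{-\eta/2})$. Chebyshev's inequality and stationarity give (5.10) for $j+1$.

At the last step, $j=J-2$, we have $\rho=1-\eta$. Denote the level and profile at this step by $a^-$ and $V^-$. Taking expectations in the likely inequality $U_N(t,x)\ge Z(x)$, and using the variance bound, we obtain
$$u_N(x)\ge V^-(x)-O(L^{-3}),\qquad x\in\mathbb R.\tag{5.12}$$

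*The lowest particle.* Put $a_N=a^*-\varkappa L^{-1}\sqrt\theta\cot\sqrt\theta$. By (5.3), the quantities $L(a^\pm-a_N)$ have limits as $N\to\infty$, and these limits tend to $0$ with $\eta$. For $x-a^*=O(1/L)$, Taylor's formula gives
$$1-V^\pm(x)=\frac{c^2}2(x-a^\pm)_+^2+O(L^{-3}).$$
Since $\eta$ is arbitrarily small, (5.8) and (5.12) imply that
$$L^2\big[1-u_N(a_N+z/L)\big]\to\frac{c^2}2z_+^2\qquad\text{locally uniformly in }z.$$
Insert $f(x)=Lf_0(L(x-a_N))$ in (4.1), where $f_0\in C_c^\infty(\mathbb R)$. On the right side only the second derivative survives in the limit, and we get
$$\int f_0(z)\,\Pi_N\big(L(Y_{\min}-a_N)\le z\big)\,dz\ \to\ \frac12\int f_0''(z)\,z_+^2\,dz=\int_0^\infty f_0(z)\,dz.$$
Hence $L(Y_{\min}-a_N)\to0$ in probability. This proves part (ii) of the next theorem. Part (i) follows from Theorem 3.3 and Lemma 5.1.

**Theorem 5.3.** *Let the diffusion (1.1) be positive recurrent and satisfy (5.1), and define $\varkappa$ by (5.2).*

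*(i) If $Y_0$ is bounded above and $G(t)=e^{-c^2t/2}$, then*
$$a^*-b(t)\sim\varkappa\sqrt{\frac2{\pi t}}\qquad\text{as }t\to\infty.$$

*(ii) Fix $\theta<\pi^2$, and let the branching rate be $\frac{c^2}2\big(1+\theta/\log^2N\big)$. For all large $N$ the particle system has a unique invariant law. Under that law, as $N\to\infty$,*
$$(a^*-Y_{\min})\log N\ \to\ c\,\varkappa\,\sqrt\theta\cot\sqrt\theta\qquad\text{in probability}.$$

For the Shiryaev martingale, the drift $\beta(y)=e^{-y}-1/2$ meets these assumptions with $c=1/2$. Put $z=e^{-y}$, so that $\mathfrak m\propto ze^{-2z}$. The substitution $V=\sqrt z\,e^{-z}w$ turns $\hat{\mathscr L}V=-V/8$ into $w_{yy}=e^{-2y}w$, which is the modified Bessel equation of order zero in $z$.

By Lemma 5.1, the function $w$ that corresponds to $V_{1/8}$ is bounded as $y\to+\infty$. It is thus a multiple of $I_0(z)$. By [18], $a^*=\log A^*$. Therefore $\mathfrak s(y)=I_0(1/A^*)^2/I_0(e^{-y})^2$ and $\varkappa=4/I_0(1/A^*)^2$. Returning to the variable $X=e^Y$, we obtain the following.

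**Corollary 5.4.** *Consider the Shiryaev martingale, and put*
$$K^*=\frac{4A^*}{I_0(1/A^*)^2}\approx3.749.$$

*(i) For a fixed headstart $X_0>0$, let $A(t)=e^{b(t)}$ be the lower barrier that makes the lifetime exponential with rate $\lambda$. If $0<\lambda<1/8$, then $A(t)$ tends to the level in $(0,A^*)$ whose killing rate is $\lambda$. If $\lambda>1/8$, then $A(t)\to+\infty$. If $\lambda=1/8$, then*
$$A^*-A(t)\sim K^*\sqrt{\frac2{\pi t}}.$$

*(ii) Fix $\theta<\pi^2$. For the stationary particle system with branching rate $\frac18\big(1+\theta/\log^2N\big)$,*
$$(A^*-X_{\min})\log N\ \to\ \frac{K^*}2\sqrt\theta\cot\sqrt\theta\qquad\text{in probability}.$$

We close with two remarks on the range of these results. First, some restriction on the upper tail of $Y_0$ is needed in Theorem 3.1. Started from one of the quasi-stationary distributions of [18] with rate $\lambda$ at a level above $a(\lambda)$, the barrier stays at that level forever.

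Second, for $0<\theta<\pi^2$ the branching rate exceeds $\bar\lambda$. The deterministic barrier with that rate escapes to infinity, whereas the lowest stationary particle remains within $O(1/\log N)$ of $a^*$. The pole at $\theta=\pi^2$ is the point where the Brunet–Derrida speed $\sqrt{2\lambda}\,\big(1-\pi^2/(2\log^2N)\big)$ matches the limiting drift $c$ to this order. The case $\theta\ge\pi^2$ is not treated here.
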